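\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\so}{\sigma_0}
\newcommand{\Cs}{\C_{\sigma_0}}
\newcommand{\w}{\omega}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\cH}{\mathcal{H}}

\title{Relative Stability Analysis of Time-Delay Systems for All Delays:\\ Incommensurate and Degenerate Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of linear time-delay systems relative to an arbitrary vertical line in the open left half-plane, when all delays are scaled by one parameter. We obtain the net crossing direction of every delay-dependent root on the line, including multiple roots and tangential contacts. For retarded systems with arbitrary point delays, and for neutral systems with commensurate delays, we prove two finiteness results. Relative stability holds on a bounded set consisting of finitely many delay intervals. Roots pass from right to left finitely often if and only if the coefficient of the largest delay, after common factors are cancelled, has no non-real zero on the line. The restriction on neutral systems cannot be dropped. For every irrational $r>0$, there is a neutral system with basic delays $h$ and $rh$ that loses and regains relative stability infinitely often in a bounded range of $h$.
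\end{abstract}

\section{Introduction}
The delays for which a linear system is stable are usually found by following its characteristic roots across the imaginary axis, \cite{MN,OS}. For commensurate delays this theory also covers multiple roots, \cite{LNC}. A prescribed decay rate moves the boundary to a line $\Re(s)=\so<0$, where the delay cannot be eliminated algebraically.

Gumussoy \cite{G} treated this line for the single-input-single-output (SISO) loop $1+G(s)e^{-hs}=0$. His main theorem gives the crossing direction as $\mathrm{sign}(\so\phi'(\w))$ for an explicit phase function $\phi$. He deduced that only finitely many roots leave the half-plane $\Re(s)\ge\so$, so that the analysis for all delays is a finite task. He assumed that the boundary carries no multiple root and no pole or zero of $G$.

The closest later work is by Gumussoy, Bouzidi and Quadrat \cite{GBQ}. They extend the formula to simple transversal crossings of \emph{retarded} systems with \emph{commensurate} delays on a \emph{generic} line, and show that crossings of high frequency go from left to right. Their method uses an algebraic curve that exists because the delays are commensurate. After a shift of $s$, the problem also belongs to the theory of delay-dependent coefficients. There, crossing criteria for a single delay are given in \cite{BK} and, allowing multiple roots, in \cite{JGBN}.

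This paper allows incommensurate delays, neutral terms and every $\so<0$. It has three contributions.

The first is a formula for the net crossing direction that needs no simplicity, transversality or genericity assumption (Theorem~\ref{thm:cd}). It is the counterpart of the imaginary-axis result of \cite{LNC}. Like \cite{JGBN}, it takes a two-parameter view of a crossing.

The second is the analysis for all delays. For retarded systems with arbitrary point delays, and for commensurate neutral systems, we give a necessary and sufficient condition for the number of leaving roots to be finite (Theorem~\ref{thm:leave}). Whether or not this condition holds, these systems have finitely many stability intervals, and we bound them explicitly (Theorem~\ref{thm:int}). For retarded systems, the finiteness of the number of intervals extends to distributed delays. It also extends to polygonal boundaries with vertical tails, a case of the extension proposed in \cite{G}.

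The third shows where the finite picture ends. For every irrational ratio of two delays, some neutral system has infinitely many stability intervals (Theorem~\ref{thm:inf}).

Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:cd} treats a single crossing. The results for all delays are proved in Section~\ref{sec:main}. Examples and closing remarks follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\medskip\noindent\textbf{Notation:}

\begin{tabular}{ll}
$j,\ \Re,\ \Im$ &: imaginary unit, real part, imaginary part,\\
$\|x\|$ &: distance from $x\in\R$ to $2\pi\Z$,\\
$u\asymp v$ &: $u/v$ lies between two positive constants.
\end{tabular}

\smallskip\noindent Roots are counted with multiplicity.

\section{Problem Formulation}\label{sec:prob}
For $h>0$ we consider the characteristic function
\begin{equation}\label{eq:f}
f(s,h)=F(s,hs),\qquad F(s,z)=\sum_{k=0}^m p_k(s)e^{-r_kz},\qquad 0=r_0<\dots<r_m,\quad m\ge1 .
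\end{equation}
The $p_k$ are nonzero real polynomials, and $p_0$ is monic of degree $n\ge\deg p_k$. They have no common zero, since a common factor only adds roots independent of $h$ and can be cancelled. The SISO loop is the case $m=1$, $r_1=1$, $G=p_1/p_0$.

Let $D(z)$ be the coefficient of $s^n$ in $F$. The system is \emph{retarded} if $D\equiv1$ and \emph{neutral} otherwise. It is \emph{commensurate} if all $r_k/r_1$ are rational.

Fix $\so<0$ and call the line $\Re(s)=\so$ the \emph{boundary}. Let $N(h)$ be the number of roots of $f(\cdot,h)$ in $\Cs=\{\Re(s)\ge\so\}$, and put
\[
\cH=\{h>0:N(h)=0\}.
\]
The connected components of $\cH$ are the \emph{stability intervals}. A \emph{critical pair} is a pair $(s_0,h_0)$ with $s_0=\so+j\w_0$, $h_0>0$ and $f(s_0,h_0)=0$. We ask:
\begin{enumerate}
\item How does the number of roots in $\Cs$ change at a critical pair?
\item When do only finitely many roots leave $\Cs$, and when are there only finitely many stability intervals?
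\end{enumerate}

Let $c_D$ be the supremum of the real parts of the zeros of $D$, and put $h_e=\max(0,c_D/\so)$. For retarded systems $c_D=-\infty$ and $h_e=\infty$. The next lemma is standard (see \cite{MN}); we include a proof.

\begin{lemma}\label{lem:ess}
If $0<h_1<h_e$, the roots in $\Cs$ are bounded uniformly for $h\in(0,h_1]$. If $h>h_e$, then $N(h)=\infty$.
\end{lemma}
\begin{proof}
We claim that $|D|$ is bounded away from zero on $\Re(z)\ge x$ whenever $x>c_D$. Suppose $D(z_i)\to0$ there. Then $\Re(z_i)$ is bounded. A subsequence of $D(z+j\Im z_i)$ converges to a nonzero exponential sum with a zero in $\Re(z)\ge x$, and Hurwitz's theorem contradicts the definition of $c_D$. The first assertion follows with $x=h_1\so$, since $s^{-n}F=D(z)+O(1/s)$ on $\Re(z)\ge x$.

For the second, choose $y_i\to\infty$ with $e^{-jr_ky_i}\to1$ for all $k$. With $s=(z+jy_i)/h$, the functions $s^{-n}f(s,h)$ converge locally uniformly to $D(z)$. Since $D$ has a zero in $\Re(z)>h\so$, Hurwitz's theorem gives infinitely many roots in $\Cs$.
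\end{proof}

\section{Crossing Direction on the Relative Stability Boundary}\label{sec:cd}

\subsection{Isolation of Critical Pairs}
We first exclude roots that slide along the boundary. We use Ax's theorem \cite{Ax}: if $y_1,\dots,y_L$ are analytic functions of one variable and no nontrivial rational linear combination of them is constant, then $\C(y_1,\dots,y_L,e^{y_1},\dots,e^{y_L})$ has transcendence degree at least $L+1$ over $\C$.

\begin{lemma}\label{lem:iso}
Every bounded set contains only finitely many critical pairs.
\end{lemma}
\begin{proof}
An infinite bounded semianalytic set contains a nonconstant analytic arc, \cite{BM}. So suppose that $(\w(t),h(t))$ is such an arc of critical pairs. The entire functions $f(\cdot,h_0)$, $h_0>0$, and $f(s_0,\cdot)$, $s_0\ne0$, are not identically zero. Hence neither $\w$ nor $h$ is constant.

Put $s=\so+j\w$, $s^*=\so-j\w$, $z=hs$ and $z^*=hs^*$. As the $p_k$ are real, $F(s,z)=F(s^*,z^*)=0$. Let $b_1,\dots,b_d$ be a basis of the additive group generated by the $r_k$. The first equation is a nontrivial algebraic relation over $\C(\w)$ among the $e^{b_iz}$, and the second is one among the $e^{b_iz^*}$. The field generated by $\w$, $h$ and these $2d$ exponentials therefore has transcendence degree at most $2+2(d-1)=2d$.

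This field contains the $2d$ functions $b_iz$ and $b_iz^*$. By Ax's theorem there is $(\alpha,\beta)\in\R^2\setminus\{0\}$ such that
\begin{equation}\label{eq:ax}
\alpha z+\beta z^*=(\alpha+\beta)\,h\,\Re(s)+j(\alpha-\beta)\,h\w\quad\text{is constant}.
\end{equation}
Since $h\so$ is not constant, $\alpha+\beta=0$ and $h\w$ is a constant $y_0\ne0$. By analytic continuation,
\[
F(\so+j\w,\ \so y_0/\w+jy_0)=0\qquad\text{whenever } y_0/\w>0 .
\]
As $\w\to0$, the term $k=m$ dominates all others, a contradiction.
\end{proof}

\subsection{Computation of the Crossing Direction}
Let $(s_0,h_0)$ be a critical pair, and let $\mu$ be the multiplicity of the root $s_0$. For $h\ne h_0$ near $h_0$, the $\mu$ roots near $s_0$ are off the boundary by Lemma~\ref{lem:iso}. Let $R_-$ and $R_+$ be the numbers of them in $\Cs$ for $h<h_0$ and for $h>h_0$. The \emph{net crossing direction} is
\[
\CD(s_0,h_0)=R_+-R_- .
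\]
The pair is \emph{entering} if $R_-=0$ and $R_+=\mu$, and \emph{exceptional} otherwise. A root can leave $\Cs$ only at an exceptional pair.

Let $\nu$ be the multiplicity of $h_0s_0$ as a zero of $F(s_0,\cdot)$. For $\w$ near $\w_0$, let $z_1(\w),\dots,z_\nu(\w)$ be the nearby zeros of $F(\so+j\w,\cdot)$. Define
\begin{equation}\label{eq:phi}
\phi_i(\w)=\Im z_i(\w)-\frac{\w}{\so}\,\Re z_i(\w),\qquad M(\w)=\#\{i:\so\phi_i(\w)>0\}.
\end{equation}

\begin{theorem}\label{thm:cd}
At every critical pair of \eqref{eq:f},
\[
\CD(s_0,h_0)=M(\w_0+)-M(\w_0-).
\]
In particular, $|\CD(s_0,h_0)|\le\min(\mu,\nu)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:iso}, $(\w_0,h_0)$ is an isolated zero of the planar map $(\w,h)\mapsto f(\so+j\w,h)$. We compute its counterclockwise winding number $\iota$ in two ways. By the Weierstrass preparation theorem, $f$ agrees near $(s_0,h_0)$, up to nonvanishing factors, with each of
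\[
\prod_{i=1}^{\mu}(s-s_i(h))\qquad\text{and}\qquad\prod_{i=1}^{\nu}(h-\eta_i(s)),
\]
where $\eta_i=z_i/s$.

Follow the first product around the rectangle $|\w-\w_0|\le L$, $|h-h_0|\le\varepsilon$, with $\varepsilon$ small and $L\to\infty$. The product has no other zero in the rectangle, and the short sides contribute $o(1)$. As $\w$ increases, the argument of $s-s_i$ changes by $\pi$ if $s_i$ is left of the boundary and by $-\pi$ otherwise. Hence
\[
2\pi\iota=\pi(\mu-2R_-)-\pi(\mu-2R_+),\qquad\text{so}\quad \iota=\CD(s_0,h_0).
\]

Now follow the second product around $|\w-\w_0|\le\varepsilon$, $|h-h_0|\le L$. As $h$ increases, the argument of $h-\eta_i$ changes by $\pi\,\mathrm{sign}(\Im\eta_i)$. Moreover $\Im\eta_i=\so\phi_i/|s|^2$. Hence $\iota=M(\w_0+\varepsilon)-M(\w_0-\varepsilon)$.
\end{proof}

\begin{corollary}\label{cor:siso}
For the SISO loop, let $\phi(\w)=\arg G(\so+j\w)-(\w/\so)\ln|G(\so+j\w)|$. At any critical pair there is a least $q\ge1$ with $\phi^{(q)}(\w_0)\ne0$, and
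\[
\CD(s_0,h_0)=\begin{cases}\mathrm{sign}\big(\so\phi^{(q)}(\w_0)\big),& q\text{ odd},\\ 0,& q\text{ even}.\end{cases}
\]
\end{corollary}
\begin{proof}
Here $G(s_0)\ne0,\infty$, so $\nu=1$, $z_1=\log(-G)$ and $\phi_1=\phi-\phi(\w_0)$. By Lemma~\ref{lem:iso}, $\phi_1\not\equiv0$.
\end{proof}

The theorem of \cite{G} is the case $q=1$. We will also need the following test, which is the usual first-order computation of \cite{G,GBQ}.

\begin{lemma}\label{lem:enter}
Suppose that near $(s_0,h_0s_0)$ the function $F$ is, up to a nonvanishing factor, a product of factors $z-Z(s)$ with $Z$ holomorphic and $Z(s_0)=h_0s_0$. Let $\phi$ be the function \eqref{eq:phi} of $Z$. If $\so\phi'(\w_0)>0$ for every factor, the pair is entering. This inequality holds whenever
\begin{equation}\label{eq:test}
|s_0Z'(s_0)|<h_0|\so| .
\end{equation}
\end{lemma}
\begin{proof}
The roots of one factor solve $h=\eta(s)$, where $\eta=Z/s$. We have
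\[
\frac{\so\phi'(\w_0)}{|s_0|^2}=\Re\eta'(s_0)=\frac{h_0|\so|}{|s_0|^2}+\Re\frac{Z'(s_0)}{s_0}.
\]
If this is positive, the factor has a simple root with $\Re(ds/dh)=\Re(1/\eta'(s_0))>0$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Characteristic Roots Leaving $\Cs$}
For incommensurate delays, $F=0$ cannot be solved for $z$ by algebraic functions and logarithms. We solve it for $s$ instead. On the boundary $\Re(z)=h\so$, so large delays only involve a far left half-plane of $z$. There the Newton polygon method, familiar from \cite{BC}, describes all branches.

\begin{lemma}\label{lem:br}
On some left half-plane, $D$ has no zeros and $F(s,z)=D(z)\prod_{i=1}^n(s-S_i(z))$ with holomorphic $S_i$. As $\Re(z)\to-\infty$, uniformly in $\Im(z)$, each $S=S_i$ has one of the forms
\begin{align*}
\text{\rm(I)}\quad&S(z)=ce^{-\xi z}(1+o(1)),\qquad S'(z)/S(z)\to-\xi,\\
\text{\rm(II)}\quad&S(z)=p+ce^{\xi z}(1+o(1)),\qquad p_m(p)=0,
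\end{align*}
where $c\ne0$ and $\xi>0$. Every zero of $p_m$ occurs in {\rm(II)}.
\end{lemma}
\begin{proof}
A nonzero finite sum of exponentials with real exponents equals $ce^{-tz}(1+o(1))$ as $\Re(z)\to-\infty$. It therefore has no zeros in some left half-plane. Factor $F/D$ into monic irreducible polynomials in $s$ over the field of quotients of such sums. In some left half-plane, all their coefficients are holomorphic and their discriminants have no zeros. A half-plane is simply connected, so the roots are holomorphic functions there.

Write $F=\sum_d a_d(z)s^d$, with $a_d=c_de^{-t_dz}(1+o(1))$ for the nonzero coefficients. These include $a_0$ and $a_n$. For $\xi\in\R$ put $T=\max_d(t_d+d\xi)$. Then, coefficientwise in $u$,
\[
e^{Tz}F(ue^{-\xi z},z)\to\sum_{t_d+d\xi=T}c_du^d .
\]
As $\xi$ runs over the values given by the edges of the upper convex hull of the points $(d,t_d)$, the limit polynomials have $n$ nonzero roots $c$ in total. For small $\varepsilon$ and very negative $\Re(z)$, the discs $|se^{\xi z}-c|<\varepsilon$ belonging to distinct $(\xi,c)$ are disjoint. By Rouch\'e's theorem they contain all $n$ roots of $F(\cdot,z)$. Each $S_i$ stays in one of them by continuity, so $S_i(z)e^{\xi z}\to c$.

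If $\xi>0$, Cauchy's estimate for $S_ie^{\xi z}$ gives (I). Otherwise $S_i$ has a finite limit $p$. Since $e^{r_mz}F(s,z)\to p_m(s)$, these limits are exactly the zeros of $p_m$. The $p_k$ have no common zero, so $F(p,\cdot)\not\equiv0$. The preceding paragraph therefore applies to $F(p+s,z)$, and it gives (II).
\end{proof}

\begin{theorem}\label{thm:leave}
Let \eqref{eq:f} be retarded or commensurate. Then every bounded delay interval contains finitely many exceptional pairs. The total number of exceptional pairs is finite if and only if $p_m$ has no non-real zero on the boundary. If $p_m$ has such a zero, some root leaves $\Cs$ infinitely often.
\end{theorem}
\begin{proof}
\emph{Bounded delays.} Let $h\le H$. In the retarded case, Lemmas~\ref{lem:ess} and~\ref{lem:iso} leave only finitely many critical pairs. In the commensurate case, by Lemma~\ref{lem:iso} and conjugate symmetry, we need only consider large positive $\w$.

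Write $F=P(s,e^{-bz})$ with $b>0$ and a polynomial $P$. For large $|s|$ with $\Im(s)>0$, the roots of $P(s,\cdot)$ are convergent Puiseux series in $1/s$. At a critical pair, $1\le|e^{-bz}|\le e^{bH|\so|}$. So only the series with a finite nonzero limit matter. Write such a series as $e^{-bZ(s)}$, where $Z$ is a bounded Puiseux series. Its critical pairs are given by
\[
h=\frac{\Re Z}{\so}>0,\qquad \phi(\w):=\Im Z-\frac{\w}{\so}\Re Z\in\frac{2\pi}{b}\Z,\qquad Z=Z(\so+j\w).
\]
As $\phi$ is a real Puiseux series, one of three cases holds for all large $\w$.
\begin{itemize}
\item $\phi$ is constant. A critical pair would then lie on an arc of critical pairs, so by Lemma~\ref{lem:iso} there is none.
\item $\phi'>0$. At a critical pair $\phi=\Im Z-h\w\le\sup|Z|$. Only finitely many levels occur, each at most once.
\item $\phi'<0$. The condition of Lemma~\ref{lem:enter} holds.
\end{itemize}
Thus all critical pairs with $h\le H$ and sufficiently large $\w$ are entering.

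\emph{Large delays.} For large $h$, every critical pair satisfies $s=S(hs)$ for a branch $S$ of Lemma~\ref{lem:br}.

A branch (I) has a local inverse $Z$, and $sZ'(s)=S/S'\to-1/\xi$. Hence \eqref{eq:test} holds for large $h$.

A branch (II) with $\Re(p)\ne\so$ has no critical pairs for large $h$.

On a branch (II) with $p=\so$, critical pairs satisfy $\w=O(e^{\xi\so h})$, so $|h\w|\le1$ for large $h$. The set of critical pairs with $|h\w|\le1$ is defined by polynomials, the real exponential, and sine and cosine restricted to a compact interval. Such a set has finitely many connected components, because the structure $\R_{\mathrm{an},\exp}$ is o-minimal, \cite{DM}. By Lemma~\ref{lem:iso} it is finite.

Consequently, if $p_m$ has no non-real zero on the boundary, all critical pairs with large $h$ are entering.

Finally, let $p=\so+j\w_p$ be a zero of $p_m$ with $\w_p\ne0$, and let $S$ be a branch (II) tending to $p$. On the disc $|s-p|\le|\so|/2$, both $S(hs)-p$ and $S'(hs)$ are $O(e^{\xi\so h/2})$. For large $h$, the map $s\mapsto S(hs)$ is thus a contraction of the disc. Its fixed point $s(h)$ is a continuous root with $h(s(h)-p)\to0$. Therefore
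\[
\Re s(h)-\so=|c|e^{\xi\so h}\big(\cos(\xi\w_ph+\arg c)+o(1)\big),
\]
and this root leaves $\Cs$ infinitely often.
\end{proof}

\subsection{Relative Stability Analysis for All Delays}
The stopping rule of \cite{G} compares $N(h)$ with the number of roots still to leave. By Theorem~\ref{thm:leave}, that number can be infinite. The bound below needs only values of the $p_k$ at two points.

We use the Hermite--Biehler inequality for entire functions, \cite[Section~7.8]{Boas}. Let $E$ be of exponential type with no zeros in $\Re(\lambda)>0$, and suppose that
\[
\limsup_{x\to+\infty}x^{-1}\ln|E(-x)|\le\limsup_{x\to+\infty}x^{-1}\ln|E(x)|.
\]
Then $|E(-\bar\lambda)|\le|E(\lambda)|$ for $\Re(\lambda)>0$.

\begin{theorem}\label{thm:int}
For every system \eqref{eq:f}, every $h\in\cH$ and every real $\w$,
\begin{equation}\label{eq:hb}
|f(2\so+j\w,h)|\le e^{r_m|\so|h}\,|f(j\w,h)| .
\end{equation}
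Hence, if $p_m(2\so+j\w)\ne0$ and $\theta=\min(r_m,\,2(r_m-r_{m-1}))$, every $h\in\cH$ satisfies
\begin{equation}\label{eq:hbar}
h\le\frac1{\theta|\so|}\ln\frac{\sum_{k<m}|p_k(2\so+j\w)|+\sum_{k\le m}|p_k(j\w)|}{|p_m(2\so+j\w)|}.
\end{equation}
The stability intervals can accumulate only at $h_e$. Their number is finite in each of the following cases:
\begin{enumerate}
\item[\rm(a)] the system is retarded;
\item[\rm(b)] the system is commensurate;
\item[\rm(c)] the system is neutral and $\inf_{\Re(z)=c_D}(|D(z)|+|D'(z)|)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $E(\lambda)=e^{r_mh\lambda/2}f(\so+\lambda,h)$ has exponential growth rate $r_mh/2$ along both real half-axes. The Hermite--Biehler inequality at $\lambda=|\so|+j\w$ is \eqref{eq:hb}. Divide \eqref{eq:hb} by $e^{2r_m|\so|h}$ and use the triangle inequality. This gives
\[
|p_m(2\so+j\w)|\le\sum_{k<m}|p_k(2\so+j\w)|e^{-2(r_m-r_k)|\so|h}+e^{-r_m|\so|h}\sum_{k\le m}|p_k(j\w)|,
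\]
and \eqref{eq:hbar} follows.

By Lemma~\ref{lem:ess}, no $h>h_e$ lies in $\cH$. For $h_1<h_e$, Lemmas~\ref{lem:ess} and~\ref{lem:iso} give finitely many critical pairs with $h\le h_1$. Between their delays $N$ is constant, by Rouch\'e's theorem. Together with \eqref{eq:hbar}, this proves the statement on accumulation and case (a).

In the remaining cases we may assume $0<h_e<\infty$. It suffices to show that finitely many exceptional pairs have $h\le h_e$. Indeed, $N$ is then nondecreasing on some interval $(h_1,h_e)$, which therefore meets at most one stability interval. In case (b), Theorem~\ref{thm:leave} applies.

In case (c), uniform continuity keeps $|D|+|D'|$ bounded away from zero on a strip around $\Re(z)=c_D$. Consider a critical pair with $h$ near $h_e$ and $|s|$ large. There $D(z)=O(1/s)$, so $\partial_z(s^{-n}F)=D'(z)+O(1/s)$ is bounded away from zero. Also $\partial_s(s^{-n}F)=O(s^{-2})$. Locally, $F=0$ is thus a graph $z=Z(s)$ with $sZ'(s)=O(1/s)$, and the pair is entering by \eqref{eq:test}. The other critical pairs with $h\le h_e$ are finite in number by Lemmas~\ref{lem:ess} and~\ref{lem:iso}.
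\end{proof}

\begin{remark}
Condition (c) holds if the exponents occurring in $D=1+\sum d_ke^{-r_kz}$ are linearly independent over $\Q$. By Kronecker's theorem, $\sum|d_k|e^{-r_kc_D}=1$ in that case. So $D$ can be small on $\Re(z)=c_D$ only where every term $d_ke^{-r_kz}$ is nearly negative real. At such points $D'$ is close to $\sum r_k|d_k|e^{-r_kc_D}>0$.
\end{remark}

For retarded systems we can vary the form of the delays or of the boundary.

\begin{corollary}
Let $F(s,z)=s^n+\sum_{d<n}s^d\int_{[0,1]}e^{-tz}\,d\mu_d(t)$, where the $\mu_d$ are finite real measures and $1$ lies in the support of one of them. Then, for $f(s,h)=F(s,hs)$, the set $\cH$ is bounded and has finitely many components.
\end{corollary}
\begin{proof}
The proof of \eqref{eq:hb} applies with $r_m=1$, since $E$ has growth rate $h/2$ on the positive axis and at most $h/2$ on the negative axis. For $h\in\cH$ with $h\ge1$, it gives $|F(z/h,z)|\le C|z|^ne^{|\so|h}$ on the line $\Re(z)=2\so h$.

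Some $\mu_d$ is nonzero on $(3/4,2)$ and vanishes on $(1,2)$, so it has no polynomial density on $(3/4,2)$. Hence there is $\chi\in C_c^\infty(3/4,2)$ with $\int\chi^{(d)}d\mu_d\ne0$. Put $X(z)=\int\chi(t)e^{tz}dt$. Integration by parts gives $|X(z)|\le C|z|^{-n-2}e^{-3|\so|h/2}$ on the same line. By Fourier inversion,
\[
\sum_{d<n}(-h)^{-d}\int\chi^{(d)}d\mu_d=\frac1{2\pi j}\int_{\Re(z)=2\so h}F(z/h,z)X(z)\,dz=O(e^{-|\so|h/2}).
\]
The left side is a nonzero polynomial in $1/h$, so $\cH$ is bounded.

For $h\le H$ the roots in $\Cs$ are bounded. Thus $(0,H]\setminus\cH$ is a projection of a bounded semianalytic set, and it has finitely many components, \cite{BM}.
\end{proof}

\begin{corollary}
Let \eqref{eq:f} be retarded. Replace $\Cs$ by $\{\Re(s)\ge g(\Im s)\}$, where $g$ is negative, bounded, continuous and piecewise linear with finitely many pieces. Then Theorem~\ref{thm:cd} holds, also at corners, with $g(\w)$ in place of $\so$. Moreover, $\cH$ is bounded and has finitely many components.
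\end{corollary}
\begin{proof}
An arc of critical pairs on one linear piece again satisfies \eqref{eq:ax}. So $hg(\w)$ or $h\w$ is constant, and $z=hs$ is a rational function of $\w$. It is not constant, because $F$ is monic in $s$. Approach one of its poles on the Riemann sphere in a direction where $\Re(z)\to-\infty$ like a power. The term $k=m$ dominates, a contradiction. Thus Lemma~\ref{lem:iso} holds, and the proof of Theorem~\ref{thm:cd} is unchanged.

The bound \eqref{eq:hbar} for the line $\Re(s)=\max g$ bounds $\cH$. Lemma~\ref{lem:ess} for the line $\Re(s)=\min g$ then leaves finitely many critical pairs below that bound.
\end{proof}

\subsection{Neutral Systems with Incommensurate Delays}
The accumulation left open by Theorem~\ref{thm:int} does occur.

\begin{theorem}\label{thm:inf}
For every $\so<0$ and every irrational $r>0$, there is a neutral system \eqref{eq:f} such that
\begin{enumerate}
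\item every $r_k$ has the form $a_1+a_2r$ with $a_1,a_2\in\{0,1,2\}$;
\item $p_0$ and $p_m$ have no zeros in $\Cs$;
\item there are infinitely many stability intervals.
\end{enumerate}
In particular, roots leave $\Cs$ infinitely often in a bounded delay interval.
\end{theorem}

We couple two chains of roots that approach the boundary as $h\to h_e$. When two roots from different chains nearly meet, the coupling pushes one of them to the right. This is the collision of modes of opposite Krein signature known from mechanics. We damp the two chains equally in order to avoid Ziegler's destabilization effect; see \cite{K} for both phenomena.

\begin{proof}
By rescaling $s$ and $h$, and exchanging the two delays if necessary, we may assume $\so=-1$ and $r<1$. Put
\[
\lambda=s+1,\qquad \delta=1-h\in[0,\tfrac12],\qquad w=hs+1=(1-\delta)\lambda+\delta .
\]

\emph{Step 1: a family of systems.} Let $B$ be the monic Hurwitz polynomial of degree $7$ with $|B(jy)|^2=1+y^{14}$. Define
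\[
\ell(\lambda)=\log\frac{2^7B(\lambda/2)}{B(\lambda)},\qquad\text{so that}\qquad \Re\ell(jy)=\frac12\ln\frac{y^{14}+2^{14}}{y^{14}+1}.
\]
We take the branch that is holomorphic on $\Re(\lambda)\ge0$ and vanishes at $\infty$. Its expansion at $\infty$ has real coefficients, its even part is $O(\lambda^{-14})$, and its coefficient of $1/\lambda$ is positive. For $a\in[1,2]$, put
\[
\ell_1(\lambda)=\ell(\lambda/a),\qquad \ell_2(\lambda)=r^{-1}\ell\big(\lambda/(ar^{1/14})\big).
\]
Then
\begin{equation}\label{eq:ell}
\ell_i(\lambda)=\frac{\alpha_i}{\lambda}+O(\lambda^{-3}),\qquad \Re\ell_i(jy)=Ay^{-14}+O(y^{-28}),
\end{equation}
with the same $A>0$ for $i=1,2$. The $\alpha_i$ are proportional to $a$, and $\gamma:=\alpha_2-\alpha_1>0$. Furthermore,
\begin{equation}\label{eq:low}
\Re\ell_i(\lambda)\ge c(1+|\lambda|)^{-14}\qquad(\Re\lambda\ge0)
\end{equation}
for some $c>0$. This follows from Poisson's formula, since the segment $j[y-x,y+x]$ has harmonic measure $1/2$ at $x+jy$.

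Let $T_0$ be the polynomial part of $(\lambda+1)^{27}/\lambda^{24}$, and put
\[
T(\lambda)=T_0(\lambda)/(\lambda+1)^{27}=\lambda^{-24}(1+O(\lambda^{-4})).
\]
For $\beta\in\R/2\pi\Z$ and $0<\kappa\le1$, define
\[
\Psi_\beta=\big(1-e^{-w-\ell_1(\lambda)}\big)\big(1-e^{j\beta-r(w+\ell_2(\lambda))}\big)-\kappa T(\lambda).
\]
Call a zero of $\Psi_\beta$ \emph{bad} if $\Re(\lambda)\ge0$.

\emph{Step 2: choice of $a$.} For integers $k$ of large modulus, define $\w_k$ and $\beta_k$ by
\[
\w_k+\Im\ell_1(j\w_k)=2\pi k,\qquad \beta_k=r\big(\w_k+\Im\ell_2(j\w_k)\big).
\]
By the implicit function theorem, $\beta_k=2\pi rk+\Theta(a,1/k)$. Here $\Theta$ is analytic near $[1,2]\times\{0\}$, and $\Theta(a,x)=c_0ax+O(x^2)$ with $c_0\ne0$. Since $r$ is irrational, every tail of $(\beta_k)$ is dense modulo $2\pi$.

Let $k\ne l$ with $|k|\le|l|$, both large. Then $|\partial_a(\beta_k-\beta_l)|\asymp|1/k-1/l|$. So the set of $a$ with $\|\beta_k-\beta_l\|<l^{-4}$ has measure $O(l^{-2}|k-l|^{-1})$. These bounds are summable over all pairs. By the Borel--Cantelli lemma we can fix $a$ so that
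\begin{equation}\label{eq:sep}
\|\beta_k-\beta_l\|\ge\max(|k|,|l|)^{-4}\qquad\text{for all distinct $k,l$ of large modulus}.
\end{equation}

\emph{Step 3: location of bad zeros.} The constants in this step do not depend on $\kappa$, $\beta$ or $\delta$. At a bad zero, $\Re(w)\ge\delta\ge0$. By \eqref{eq:low}, each of the two factors in $\Psi_\beta$ has modulus at least $c'(1+|\lambda|)^{-14}$. Their product is $O(\kappa(1+|\lambda|)^{-24})$. Hence $1+|\lambda|\ge c''\kappa^{-1/4}$, and each factor is $O(|\lambda|^{-10})$. For small $\kappa$ there are therefore an integer $k$ and a real representative of $\beta$ such that
\[
X:=w+\ell_1(\lambda)-2\pi jk=O(|\lambda|^{-10}),\qquad Y:=w+\ell_2(\lambda)-j\beta/r=O(|\lambda|^{-10}).
\]
We call $k$ the \emph{index} of the zero.

Since $\delta\le\Re X$, we have $w-\lambda=\delta(1-\lambda)=O(|\lambda|^{-9})$. It follows that $|k|\asymp|\lambda|$. The definition of $\w_k$ and the bound $\ell_i'=O(\lambda^{-2})$ give $\lambda-j\w_k=O(|k|^{-9})$, and then $\ell_i(\lambda)-\ell_i(j\w_k)=O(|k|^{-11})$. Substituting in $X$ and $Y$, we obtain
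\begin{equation}\label{eq:loc}
\delta=O(|k|^{-10}),\qquad w-j\w_k=O(|k|^{-10}),\qquad \beta-\beta_k=O(|k|^{-10}).
\end{equation}

Put $\rho_k=|k|^{-9}$. Fix $\kappa$ so small that $\kappa|T|<1$ on $\Re(\lambda)\ge0$ and that every bad zero satisfies
\begin{equation}\label{eq:res}
|k|\ge k_0,\qquad\|\beta-\beta_k\|\le\rho_k,\qquad\text{where}\quad\sum_{|l|\ge k_0}6\rho_l<2\pi .
\end{equation}

\emph{Step 4: one resonance.} We claim that for large $|k|$ there are an interval $I_k$ and a number $\delta_k>0$, with $\delta_k\to0$, such that:
\begin{enumerate}
\item[(i)] $I_k$ has length $\asymp k^{-14}$ and lies within $\rho_k$ of $\beta_k$;
\item[(ii)] for $\beta\in I_k$ and $\delta=0$, there is no bad zero of index $k$;
\item[(iii)] for $\beta\in I_k$ and $\delta=\delta_k$, there is a zero with $\Re(\lambda)>0$.
\end{enumerate}
Conjugation changes the signs of $k$, $\beta$ and $\beta_k$, so we may take $k>0$. Put
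\[
y=\w_k,\qquad e_i=\alpha_iy^{-2},\qquad K=y^{-12}\sqrt{\frac{\kappa}{r(1+e_1)(1+e_2)}} .
\]
Introduce $u\in\C$, $\tau\ge0$ and $t\in\R$ by
\[
w=jy+Ku,\qquad \delta=\tau K/y,\qquad \beta=\beta_k+2rK(1+e_2)(1+ty^{-2}).
\]
Let $I_k$ correspond to $\gamma^2/32\le t\le\gamma^2/16$, and let $\delta_k$ correspond to $\tau=\gamma/2$. Then (i) holds.

For bounded $u,\tau,t$ we have $\lambda-jy=K(u+j\tau+O(\tau/y))$ and $\ell_i'(jy)=e_i+O(y^{-4})$. Put $A'=A\sqrt{r/\kappa}$ and $\epsilon=\tau y^{-3}+y^{-4}$. Taylor's formula and \eqref{eq:ell} give
\begin{align*}
\frac{X}{K(1+e_1)}&=u+(A'+j\alpha_1\tau)y^{-2}+O(\epsilon),\\
\frac{Y}{K(1+e_2)}&=u+(A'+j\alpha_2\tau)y^{-2}-2j(1+ty^{-2})+O(\epsilon).
\end{align*}
Let $\zeta$ be the mean of the two right sides without their error terms. Half their difference is $j(1+(t-\gamma\tau/2)y^{-2})$. Also,
\[
\Psi_\beta=rXY(1+O(K))-\kappa y^{-24}(1+O(y^{-4})).
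\]
Therefore
\begin{equation}\label{eq:nf}
\kappa^{-1}y^{24}\,\Psi_\beta=\zeta^2+(2t-\gamma\tau)y^{-2}+O(\tau y^{-3}+y^{-4}).
\end{equation}
The sign of $\Re(\lambda)$ is that of $\Re(w)-\delta$, and hence that of
\begin{equation}\label{eq:sign}
\Re\zeta-\tau y^{-1}-A'y^{-2}.
\end{equation}

To prove (ii), suppose that $\delta=0$, $\beta\in I_k$, and there is a bad zero of index $k$. By \eqref{eq:loc}, both $X$ and $Y$ equal $w-jy+O(y^{-12})$. Since $XY=O(y^{-24})$, it follows that $u$ is bounded, so \eqref{eq:nf} applies. It gives $\zeta^2=-2ty^{-2}(1+O(y^{-2}))$, whence $\Re\zeta=O(y^{-3})$. Then \eqref{eq:sign} is negative, a contradiction.

To prove (iii), take $\tau=\gamma/2$ and apply Rouch\'e's theorem to \eqref{eq:nf} in the variable $y\zeta$. There is a zero with $y\zeta=\sqrt{\gamma^2/2-2t}+o(1)$, uniformly in $t$. As $\gamma^2/2-2t\ge3\gamma^2/8>\tau^2$, the quantity \eqref{eq:sign} is positive.

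\emph{Step 5: avoiding the other resonances.} Call $\beta$ \emph{admissible} if there is no bad zero at $\delta=0$ and $\|\beta-\beta_l\|>3\rho_l$ for all but finitely many $l$. Admissible values exist by \eqref{eq:res}. We claim that every admissible $\beta^*$ is a limit of admissible points of intervals $I_k$ with $|k|\to\infty$.

Choose $k_1\ge k_0$ with $\|\beta^*-\beta_l\|>3\rho_l$ for $|l|\ge k_1$. By compactness, $\beta^*$ has a neighbourhood $U$ in which there is no bad zero of index $|l|<k_1$ at $\delta=0$. For $\varepsilon>0$, take $k$ of least modulus with
\[
|k|\ge k_1,\qquad\|\beta^*-\beta_k\|\le\varepsilon+3\rho_k .
\]
It exists by density. As $\varepsilon\to0$, we have $|k|\to\infty$ and $I_k$ tends to $\beta^*$. So $I_k\subset U$ for small $\varepsilon$. Consider the indices $l\ne k$.
\begin{itemize}
\item If $k_1\le|l|\le|k|/2$, minimality gives $\|\beta_k-\beta_l\|>3(\rho_l-\rho_k)\ge\rho_l+\rho_k$.
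\item If $|k|/2<|l|\le k^2$, then \eqref{eq:sep} gives $\|\beta_k-\beta_l\|\ge k^{-8}>\rho_l+\rho_k$.
\item The arcs $\|\beta-\beta_l\|\le3\rho_l$ with $|l|>k^2$ have total length $O(k^{-16})$. By (i), they do not cover $I_k$.
\end{itemize}
Take $\beta\in I_k$ outside the arcs of the last item. By (i) and \eqref{eq:res}, it has no bad zero of index $l\ne k$ with $|l|\ge k_1$. By (ii) and $\beta\in U$, it has no other bad zero at $\delta=0$. So $\beta$ is admissible, which proves the claim.

\emph{Step 6: choice of $\beta$.} If $\beta$ is admissible, \eqref{eq:res} bounds its bad zeros uniformly in $\delta$. By compactness there are none for all small $\delta>0$.

For fixed $\delta>0$, the first estimate in \eqref{eq:loc} bounds the bad zeros uniformly in $\beta$. Their absence is therefore an open condition on $\beta$. So is the presence of a zero with $\Re(\lambda)>0$.

Start with a compact interval having an admissible interior point. Choose a small $\delta>0$ at which this point has no bad zero. Shrink the interval around the point so that the same holds throughout. By Step~5, its interior contains an admissible point of some $I_k$ with $\delta_k<\delta/2$. By (iii), we can shrink the interval around this new point so that every $\beta$ in it has a zero with $\Re(\lambda)>0$ at $\delta_k$. Now repeat, with the next $\delta$ below $\delta_k$.

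For $\beta$ in the intersection of these intervals, we obtain delays $h_1<h_2<\cdots\to1$ at which $\Psi_\beta$ alternately has no bad zero and has one.

Finally, let $Q$ be the product of the monic denominators of the proper real rational functions $e^{-\ell_1}$, $e^{-r\ell_2}$ and $T$. Put $f=Q^2\Psi_\beta\Psi_{-\beta}$. Its coefficients are real polynomials and its exponents have the stated form. The coefficients
\[
p_0=Q^2(1-\kappa T)^2,\qquad p_m=e^{-2-2r}Q^2e^{-2\ell_1-2r\ell_2}
\]
have the same, maximal, degree and no zeros in $\Cs$. After cancelling common factors, $f$ is therefore a neutral system \eqref{eq:f}. Its roots in $\Cs$ are the bad zeros of $\Psi_\beta$ and their conjugates. Hence $h_i\in\cH$ exactly for odd $i$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
The function $f=s+e^{-hs}$ has the double root $s_0=-e$ at $h_0=1/e$. For $\so=-e$, the first-order criterion gives no answer here, as noted in \cite[Remark~2]{GBQ}. With $x=\w/e$,
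\[
\phi(\w)-\phi(0)=\arctan x-x-\tfrac{x}{2}\ln(1+x^2)=-\tfrac56x^3+O(x^5).
\]
Corollary~\ref{cor:siso} applies with $q=3$ and gives $\CD=+1$.
\end{example}

\begin{example}
The running example of \cite{G} is $G=(2s^2+s+3)/(s^3+2s^2+3s+4)$ with $\so=-0.1$. At $\w=0$, inequality \eqref{eq:hb} reads $3.472+2.88x^2\le7x$, where $x=e^{0.1h}$. Thus $\cH\subset(0,5.52)$, before any crossing has been computed.
\end{example}

\begin{example}
Let $G=((s+1)^2+1)/(s+2)^3$ and $\so=-1$. The zeros $-1\pm j$ lie on the boundary, so by Theorem~\ref{thm:leave} roots leave $\Cs$ infinitely often. Still, \eqref{eq:hb} at $\w=0$ gives $2e^{2h}\le10e^h$, so $\cH\subset(0,\ln5]$.
\end{example}

\begin{example}
Let $f=s+e^{-hs}+e^{-\sqrt2\,hs}$ and $\so=-1$. The delays are incommensurate. Since $p_m=1$, all but finitely many critical pairs are entering. With $x=e^{\sqrt2\,h}$, inequality \eqref{eq:hb} at $\w=0$ reads $(e^{2h}-2)+x(x-2)\le0$. Both terms are positive for $h\ge1/2$, so $\cH\subset(0,1/2)$.
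\end{example}

\section{Concluding Remarks}\label{sec:concl}
On any vertical line in the open left half-plane, relative stability for all delays is described by finitely many bounded intervals, provided the system is retarded or commensurate. For neutral systems built from two delays $h$ and $rh$, this holds for all coefficients if and only if $r$ is rational.

Theorem~\ref{thm:inf} is an existence result, and its systems have high order. We do not know the least order at which infinitely many stability intervals can occur.

\end{document}
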